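# A Family of Runge–Kutta Methods That Converge Generically for Differential-Algebraic Equations of Any Prescribed Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a differential-algebraic equation (DAE) produces a singular system of difference equations. For unstructured DAEs of index two or more, standard ODE methods can make this system unsolvable or unstable, so the index is normally reduced first. We show that this is not necessary in principle. Given $d$, $\nu$ and $p$, we construct a one-parameter family of implicit Runge–Kutta methods with the following property. Suppose a smooth DAE $F(t,x,x')=0$ in $\mathbb R^d$ has a smooth solution on a compact interval, along which its linearization has differentiation index at most $\nu$. Then almost every member of the family, applied directly with constant stepsize and exact initial value, converges to this solution with order at least $p$. We require no Hessenberg structure, no constant rank of $\partial F/\partial x'$ and no regularity of the local pencil. The exceptional null set depends on the problem. It cannot be removed in general, since every Runge–Kutta method has singular stage equations for some linear DAE of index two. The results concern exact arithmetic, and the stage numbers are very large.

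## 1. Introduction

We consider fully implicit DAEs

$$F(t,x(t),x'(t))=0,\qquad t\in[t_0,t_f],\tag{1.1}$$

where $x$ and $F$ take values in $\mathbb R^d$ and $\partial F/\partial x'$ may be singular. Put $h=(t_f-t_0)/N$ and $t_n=t_0+nh$. An $s$-stage Runge–Kutta method with coefficients $\mathcal A=(a_{ij})$, $b$, $c$, applied directly to (1.1), reads

$$F\Big(t_n+c_ih,\ x_n+h\sum_{j=1}^s a_{ij}k_j,\ k_i\Big)=0\quad(1\le i\le s),\qquad x_{n+1}=x_n+h\sum_{i=1}^s b_ik_i.\tag{1.2}$$

This is a singular difference equation (SiDE) for the states and the stage derivatives.

Linh and Ha [12] developed index reduction and difference arrays for linear second order SiDEs. In their last example they discretize a constrained mechanical model first and reduce it afterwards, and they find the same shift index for three different difference quotients. This raises the question whether one can always discretize first. Reducing a SiDE does not change its solutions, so it cannot repair an unstable scheme. What is needed is a discretization, constructed without knowledge of the hidden constraints, whose SiDE is uniquely solvable and follows the DAE.

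Gear and Petzold [5] showed that standard ODE methods can fail already for linear time-varying equations of index two. The convergence theory of (1.2) has therefore been developed for special classes, chiefly equations of index one, linear equations with constant coefficients, and Hessenberg systems of index two and three [2, 6, 10, 13].

General higher index equations are treated by other means. Derivative array methods differentiate $F$ and extract the constraints [2, 11]. Least-squares collocation solves an overdetermined system. It converges for DAEs that are regular in a sense defined by constant rank conditions [7, 9], and its time-stepping version uses separately computed transfer conditions [8]. To our knowledge, no convergence theorem for schemes of the form (1.2) covers unstructured equations of arbitrary index, even linear ones.

Our aim is to prove such a theorem. We assume only that $F$ and the solution are smooth and that the linearization along the solution has differentiation index at most $\nu$. We construct methods $\mathrm{RK}(\theta)$, $0\le\theta\le\theta_0$, depending only on $d$, $\nu$ and the desired order $p$, with two properties.

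- For each such problem, almost every fixed method $\mathrm{RK}(\theta)$ converges with order at least $p$ on uniform grids.
- One finite list of these methods serves all such problems, provided that a suitable member is selected at each step.

For $d\ge4$ and $\nu\ge2$, no single Runge–Kutta method has uniquely solvable stage equations on all these problems. Some genericity or selection is therefore unavoidable.

The proof has two ingredients. First, the stage errors may be large, but they are almost orthogonal to polynomials of low degree, and suitable weights $b_i$ remove them. This is in the spirit of the averaging technique of Bramble and Schatz [1].

Second, the stage equations must be solvable with a bound $h^{-K}$, where $K$ does not grow with the number of stages. The obstacle is that matrices cannot satisfy the relation $[d/dt,t]=1$, as taking traces shows. For collocation the defect has rank one, as for Calogero–Moser pairs [14]. We split it into two defects of rank one, each of which disappears at some value of a parameter.

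Section 2 contains the negative result and some auxiliary lemmas. The methods are constructed in Section 3, and their stage equations are studied in Section 4. The main result is Theorem 5.2 in Section 5. We end with some conclusions.

## 2. Preliminaries

We write $\partial=d/dt$, and products of operators are compositions. Smooth means $C^\infty$. The space of polynomials in $\tau$ of degree at most $j$ is $\mathcal P_j$, and $\perp$ refers to $L^2(0,1)$. For a polynomial $P$, $\|P\|$ is the largest modulus of its coefficients. Matrices carry the spectral norm.

For a matrix function $B$ and a step $[t,t+h]$, let $B_h=\operatorname{diag}(B(t+c_ih))_{i=1}^s$. For a linear DAE $Ex'+Ax=f$, the stage equations in (1.2) have the *stage matrix*

$$\mathcal M=E_h+hA_h(\mathcal A\otimes I_d).\tag{2.1}$$

If $\mathcal A$ is invertible, we put

$$T=\operatorname{diag}(c_i),\qquad D=\mathcal A^{-1},\qquad \Omega=I-DT+TD.\tag{2.2}$$

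The following example shows the difficulties.

**Example 2.1** ([5]). Consider

$$x_1+\eta t\,x_2=f_1,\qquad x_1'+\eta t\,x_2'+(1+\eta)x_2=f_2.\tag{2.3}$$

For every $\eta$ the index is two, and the unique solution is $x_2=f_2-f_1'$, $x_1=f_1-\eta tx_2$. The implicit Euler method amplifies errors by the factor $\eta/(1+\eta)$ in each step. It is undefined for $\eta=-1$ and unstable for all other $\eta<-1/2$.

**Proposition 2.2.** *For every Runge–Kutta method there is a real linear DAE of index two and dimension at most four, with coefficients affine in $t$, whose stage matrix is singular for all $t$ and all $h>0$.*

*Proof.* Apply the method to (2.3) with $f=0$ and zero starting value. If $\mathcal A$ is singular, take $\eta=0$. A nonzero vector in $\ker\mathcal A$ as the stage derivatives of $x_2$, together with zero for those of $x_1$, solves the stage equations.

Otherwise let $Y_1,Y_2$ be the vectors of stage values. The stage equations become

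$$Y_1=-\eta(tI+hT)Y_2,\qquad (I+\eta\Omega)Y_2=0.$$

Since $\operatorname{tr}\Omega=s$, the matrix $\Omega$ has an eigenvalue $\omega\neq0$. Take $\eta=-1/\omega$. If $\eta$ is not real, split (2.3) into real and imaginary parts. ∎

From now on we fix $\nu\ge1$ and make the following assumption.

**Assumption 2.3.** Equation (1.1) has a smooth solution $x_*$ on $[t_0,t_f]$, and $F$ is smooth near the curve $(t,x_*(t),x_*'(t))$. Let $E=F_{x'}$ and $A=F_x$ along this curve, and let $L=E\partial+A$. There are smooth $d\times d$ matrix functions $\hat R_0,\dots,\hat R_\nu$ and $H$ such that

$$\Big(\sum_{j=0}^\nu \hat R_j\partial^j\Big)L=\partial+H.\tag{2.4}$$

**Remark 2.4.** Identity (2.4) says that the linearized equation has differentiation index at most $\nu$. Smooth linear DAEs that are solvable in the sense of Campbell have this property for some $\nu$; see [2, 3, 11]. The rank of $E$ may vary, and the pencil $(E(t),A(t))$ may be singular. The methods never use $\hat R_j$ or $H$.

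Let $\Phi$ be a fundamental matrix of $\Phi'=-H\Phi$, and put $R_j=\Phi^{-1}\hat R_j$ and $R=\sum_j R_j\partial^j$. Then

$$RL\Phi=\partial.\tag{2.5}$$

The next lemma is a form of the classical solution theory of linear DAEs. We prove it directly from (2.5) in Appendix A.

**Lemma 2.5.** *There are smooth matrix functions $W(t)$ and $S(t,t')$ and an operator $G=\sum_{j<\nu}G_j\partial^j$ with smooth coefficients such that every smooth $z$ satisfies*

$$z(t)=S(t,t')z(t')+\Phi(t)(GLz)(t)+\Phi(t)\int_{t'}^tW\,Lz.\tag{2.6}$$

*Moreover, $S(t,t')S(t',t'')=S(t,t'')$, and the columns of $S(\cdot,t')$ solve $Lz=0$.*

We also need a version of the one-dimensional sublevel set estimate; see [4].

**Lemma 2.6.** *Let $J\ge1$, $c>0$ and $0<\theta_0\le1$. There are $c_1,C>0$ with the following property. If $P$ is a polynomial of degree at most $J$ with $\|P\|\ge c$, and $\|f-P\|_{C^J[0,\theta_0]}\le c_1$, then*

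$$\operatorname{meas}\{\theta\in[0,\theta_0]:|f(\theta)|\le\varepsilon\}\le C\varepsilon^{1/J}\qquad(0<\varepsilon<c_1).$$

*Proof.* Write $P=\sum p_i\theta^i$, put $\Lambda=2J\cdot J!$, and choose $j$ maximizing $|p_j|\Lambda^j$. Then $|p_i|\le|p_j|/\Lambda$ for $i>j$, so $|P^{(j)}|\ge|p_j|/2\ge c\Lambda^{-J}/2$ on $[0,1]$. With $c_1=\min(1,c\Lambda^{-J}/4)$ we get $|f^{(j)}|\ge c_1$.

If $j=0$, the set is empty. If $j\ge1$ and the set has measure $\mu>0$, it contains $j+1$ points at mutual distances at least $\mu/(2j)$. The divided difference of $f$ at these points gives $c_1/j!\le(j+1)\varepsilon(2j/\mu)^j$, and the claim follows. ∎

## 3. Construction of the methods

We first fix some integers. A *word* is a finite, possibly empty, product of the letters $T$ and $D$. The *weight* $|U|$ of a word $U$ is its number of letters $T$ minus its number of letters $D$. Consider all pairs $\alpha=(U_\alpha,V_\alpha)$ of words that together contain at most $\nu$ letters $D$, and put

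$$\gamma_\alpha=|U_\alpha|+|V_\alpha|+1\ \ge\ 1-\nu.$$

Let $\mathcal I_r$ be the finite set of such pairs with $\gamma_\alpha\le r$. Define

$$\begin{gathered}\rho=2d\nu\,\#\mathcal I_{-1},\qquad m=2\rho+4\nu,\qquad \chi=d\,\#\mathcal I_\rho,\\ J_0=2\chi(2m+1),\qquad J=J_0(J_0+1),\qquad K=\nu+\rho+3J+1.\end{gathered}\tag{3.1}$$

These numbers depend only on $d$ and $\nu$. A pair in $\mathcal I_\rho$ has at most $\rho+2\nu-1=m/2-1$ letters in total.

Increasing the desired order if necessary, we assume $p\ge2K+\nu+3$, and we put

$$\bar p=p+2\nu-1,\qquad \ell=\bar p+p+\nu+K,\qquad \sigma=\ell+5m,\qquad s=\ell+6m.\tag{3.2}$$

Let $w_G$ be the monic Legendre polynomial of degree $s$ on $[0,1]$, and let $w_0=w_G(0)\ne0$. Define polynomials $w_*$ and $\psi$ by

$$\begin{aligned}w_*&=\tau^s+w_0+w_\flat,& w_\flat&\in\tau^{2m}\mathcal P_\ell,& w_*&\perp\mathcal P_\ell,\\ \psi&=\tau^\sigma+\psi_\flat,&\psi_\flat&\in\tau^{2m}\mathcal P_{\ell+m},&\psi&\perp\mathcal P_{\ell+m}.\end{aligned}$$

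They exist and are unique, because Gram matrices for the weight $\tau^{2m}$ are positive definite. For real $\theta$ put

$$w=(1-\theta)w_G+\theta w_*.$$

Then $w$ is monic of degree $s$, $w(0)=w_0$, and $w\perp\mathcal P_\ell$.

Let $\mathcal V=\operatorname{span}\{\tau,\dots,\tau^s\}$. Since $w_0\ne0$, every polynomial is congruent modulo $w$ to exactly one element of $\mathcal V$. For $y=\sum y_j\tau^j\in\mathcal V$ and a second real parameter $\lambda$, define

$$\begin{aligned}Ty&=\tau y-y_s\,\tau w,\\ Qy&=\psi\cdot(y_{\sigma+1}+y_{\sigma+2}\tau+\dots+y_s\tau^{m-1}),\\ Dy&=y'-y_1w/w_0+\lambda Qy.\end{aligned}\tag{3.3}$$

These operators map $\mathcal V$ into itself. Modulo $w$ we have $Ty\equiv\tau y$ and $Dy\equiv y'+\lambda Qy$. Furthermore,

$$\deg Qy\le s-1,\qquad Qy\perp\mathcal P_\ell.\tag{3.4}$$

As in (2.2), let $\Omega=I-DT+TD$.

**Lemma 3.1.** *Let $q(\lambda)=\prod_{j=\sigma+1}^s(j+\lambda)$.*

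i) *The determinant of $D$ is a nonzero constant times $q(\lambda)$. In the monomial basis, the entries of $qD^{-1}$ are polynomials in $(\theta,\lambda)$ of degree at most $m+1$.*

ii) *We have $\Omega y=y_su_s+y_\sigma u_\sigma$, where $u_s=\tau w'+\lambda(TQ-QT)\tau^s$ and $u_\sigma=-\lambda\psi$. In particular, $\operatorname{rank}\Omega\le2$.*

*Proof.* i) For $j\ge2$, the polynomial $D\tau^j$ has degree at most $j-1$. Its coefficient of $\tau^{j-1}$ is $j$ if $j\le\sigma$ and $j+\lambda$ if $j>\sigma$. The coefficient of $\tau^s$ in $D\tau$ is $-1/w_0$. This gives the determinant. The parameters enter only $m+1$ columns of $D$, and they enter affinely. This bounds the degree of the adjugate.

ii) For $\lambda=0$ we have, modulo $w$,

$$\Omega y\equiv y-(\tau y-y_s\tau w)'+\tau y'\equiv y_s\tau w'.$$

The remaining part of $\Omega$ is $\lambda(TQ-QT)$. The operator $TQ-QT$ annihilates $\tau^j$ for $j<\sigma$ and for $\sigma<j<s$, and it maps $\tau^\sigma$ to $-\psi$. ∎

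Choose $\theta_0\in(0,1]$ such that for $0\le\theta\le\theta_0$ the polynomial $w$ has $s$ simple zeros $c_i\in(0,1)$. Let $\beta_i$ be the weights of the interpolatory quadrature rule on $[0,1]$ with these nodes. Division by $w$, together with $w\perp\mathcal P_\ell$, shows that this rule is exact on $\mathcal P_{s+\ell}$.

Finally, let $\kappa\in\mathcal P_{\bar p}$ satisfy

$$\begin{gathered}\kappa(0)=1,\qquad\kappa(1)=0,\qquad \kappa^{(j)}(0)=\kappa^{(j)}(1)=0\quad(1\le j<\nu),\\ \int_0^1\kappa\,\tau^j\,d\tau=\frac1{j+1}\quad(0\le j<p).\end{gathered}\tag{3.5}$$

To obtain $\kappa$, satisfy the first line by Hermite interpolation and correct the moments by an element of $\tau^\nu(1-\tau)^\nu\mathcal P_{p-1}$. Integration by parts gives

$$-\int_0^1\kappa'\varphi\,d\tau=\varphi(1)\qquad(\varphi\in\mathcal P_p).\tag{3.6}$$

**Definition 3.2.** Let $0\le\theta\le\theta_0$ and $\lambda=\theta^{J_0+1}$. Identify $\mathcal V$ with $\mathbb R^s$ by evaluation at the nodes $c_i$. The method $\mathrm{RK}(\theta)$ has these nodes, the matrix $\mathcal A=D^{-1}$, and the weights $b_i=\beta_i\kappa(c_i)$.

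Under this identification, the operators $T$, $D$, $\Omega$ are the matrices in (2.2). The coefficients of $\mathrm{RK}(\theta)$ are real and analytic in $\theta$. They depend neither on $h$ nor on the DAE. From $D\tau^j\equiv j\tau^{j-1}$ for $j\le\sigma$, and from (3.5), we get

$$\sum_k a_{ik}c_k^{j-1}=\frac{c_i^j}{j}\quad(1\le j\le\sigma),\qquad \sum_ib_ic_i^{j-1}=\frac1j\quad(1\le j\le p).\tag{3.7}$$

The member $\mathrm{RK}(0)$ is Gauss collocation with modified weights.

## 4. Solvability of the stage equations

In Sections 4 and 5, constants may depend on the problem and on the family, but not on $t$, $n$, $h$ or $\theta\in[0,\theta_0]$. All steps $[t,t+h]$ lie in $[t_0,t_f]$, and $h$ is sufficiently small. The matrix $\mathcal M$ is the stage matrix (2.1) of the linearization $L$.

**Definition 4.1.** The parameter $\theta$ is *admissible* for the step $[t,t+h]$ if $\mathcal M$ is invertible and $\|\mathcal M^{-1}\|\le h^{-K}$.

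To estimate $\mathcal M^{-1}$ we discretize the identity (2.5). Put

$$\mathbf D=h^{-1}D\otimes I_d,\qquad \mathbf R=\sum_{j=0}^\nu(R_j)_h\mathbf D^j,\qquad X=\mathbf D^{-1}\mathbf R\,(E_h\mathbf D+A_h)\,\Phi_h.$$

**Lemma 4.2.** *There are smooth $d\times d$ matrix functions $Z_\alpha(t)$, independent of the method, such that for every fixed $r\ge0$ the matrix*

$$X_r=I+\sum_{\alpha\in\mathcal I_r}h^{\gamma_\alpha}\,D^{-1}U_\alpha\Omega V_\alpha\otimes Z_\alpha(t)\tag{4.1}$$

*satisfies*

$$\det X=\det X_r+O(h^{r+1-\rho}).\tag{4.2}$$

*If $\det X\ne0$, then $\mathcal M$ is invertible and*

$$\|\mathcal M^{-1}\|\le Ch^{-\nu-\rho}/|\det X|.\tag{4.3}$$

*Proof.* Insert the Taylor expansions $B_h\sim\sum_ih^iT^i\otimes B^{(i)}(t)/i!$ for $B=R_j,E,A,\Phi$. This expands $\mathbf R(E_h\mathbf D+A_h)\Phi_h$ asymptotically into terms of the form $h^{|U|}U\otimes(\text{smooth matrix})$, where $U$ is a word with at most $\nu+1$ letters $D$. Each weight occurs only finitely often.

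Apply the rule

$$U\,DT\,V=U\,TD\,V+UV-U\Omega V$$

repeatedly to the terms that do not contain $\Omega$, until all their words have the form $T^iD^j$. The rule preserves weight if $\Omega$ is given weight zero. In each term containing $\Omega$, at most $\nu$ letters $D$ remain.

The terms without $\Omega$ are computed by exactly the product rule for differential operators, with $T$ in the role of the Taylor variable and $D$ in the role of $\partial$. By (2.5) they add up, weight by weight, to $\mathbf D$. Multiplication by $\mathbf D^{-1}$ gives $X=X_r+O(h^{r+1})$.

By Lemma 3.1, the terms of (4.1) with $\gamma_\alpha<0$ have total rank at most $2d\,\#\mathcal I_{-1}=\rho/\nu$. Their norm is $O(h^{-\nu})$, and the other terms are bounded. Consider any matrix on the segment from $X_r$ to $X$. All its singular values are $O(h^{-\nu})$, and all but $\rho/\nu$ of them are $O(1)$. Its adjugate is therefore $O(h^{-\rho})$.

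Jacobi's formula for the derivative of the determinant now gives (4.2). We also obtain $\|X^{-1}\|\le Ch^{-\rho}/|\det X|$. Since $E_h\mathbf D+A_h=\mathcal M\mathbf D$, we have

$$\mathcal M^{-1}=\mathbf D\Phi_hX^{-1}\mathbf D^{-1}\mathbf R,$$

which gives (4.3). ∎

Formula (4.1) defines an operator on $\mathcal V\otimes\mathbb R^d$ for all real $\theta,\lambda$ with $q(\lambda)\ne0$, whether or not the zeros of $w$ are real. In the next lemma, which is the key step, the two parameters are independent.

**Lemma 4.3.** *The function $P(\theta,\lambda)=q(\lambda)^{2\chi}\det X_\rho$ is a polynomial of total degree at most $J_0$. It satisfies $\|P\|\ge c$ with a constant $c>0$ independent of $t$ and $h$.*

*Proof.* For $i,j\in\{s,\sigma\}$ and $\alpha,\alpha'\in\mathcal I_\rho$, let $g^{ij}_{\alpha\alpha'}$ be the coefficient of $\tau^i$ in $V_\alpha D^{-1}U_{\alpha'}u_j$. Lemma 3.1 ii) and the identity $\det(I+B_1B_2)=\det(I+B_2B_1)$ give

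$$\det X_\rho=\det\Big(I+\big[h^{\gamma_\alpha}g^{ij}_{\alpha\alpha'}Z_\alpha(t)\big]_{(i,\alpha),(j,\alpha')}\Big).\tag{4.4}$$

The matrix on the right has size $2\chi$. The product $V_\alpha D^{-1}U_{\alpha'}$ has at most $m-1$ factors. The operators $T$ and $D$ are affine in $(\theta,\lambda)$, and $u_j$ has degree at most two in these parameters. By Lemma 3.1 i), each $qg^{ij}_{\alpha\alpha'}$ is a polynomial of degree at most $(m-2)+(m+1)+2=2m+1$. This proves the first claim.

For the lower bound we set $\theta=1$, so that $w=w_*$. Put

$$\mathcal N=\operatorname{span}\{\tau^j:2m\le j\le\ell+4m\},\qquad v_j=\begin{cases}\tau^{s+j},&-2m\le j\le0,\\-w_0\tau^j,&1\le j\le m.\end{cases}$$

From (3.3) we get $Tv_0=v_1-\tau w_\flat$ and $Dv_1=v_0+w_\flat$. Also $\tau^i\psi_\flat\in\mathcal N$ for $0\le i\le m$. Hence, modulo $\mathcal N$ and for $-2m<j\le m$,

$$Tv_{j-1}\equiv v_j,\qquad Dv_j\equiv\xi_jv_{j-1},\qquad \xi_j=\begin{cases}j,&j\ge1,\\ j+s+\lambda,&-m<j\le0,\\ j+s,&j\le-m.\end{cases}\tag{4.5}$$

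Since $QT\tau^s=0$ for $w=w_*$, Lemma 3.1 gives

$$u_s=\tau w_*'+\lambda\tau^m\psi\equiv(s+\lambda)v_0,\qquad u_\sigma\equiv-\lambda v_{-m}\pmod{\mathcal N}.\tag{4.6}$$

On monomials of degree between $2$ and $\sigma-1$, each of $T$, $D$, $D^{-1}$ gives a multiple of a monomial whose degree differs by one. A product of at most $m-1$ such factors therefore maps $\mathcal N$ into the span of $\tau^{m+1},\dots,\tau^{\sigma-1}$. Thus the terms dropped in (4.5) and (4.6) never contribute to the coefficient of $\tau^s=v_0$ or of $\tau^\sigma=v_{-m}$. We may compute all $g^{ij}_{\alpha\alpha'}$ as if these congruences were equalities, with $D^{-1}v_{j-1}=v_j/\xi_j$. This has three consequences.

1. Fewer than $m$ shifts cannot connect $v_0$ and $v_{-m}$, so $g^{s\sigma}_{\alpha\alpha'}=g^{\sigma s}_{\alpha\alpha'}=0$. The determinant (4.4) factors as $\Delta_s(\lambda)\Delta_\sigma(\lambda)$, where each factor is a determinant of size $\chi$.

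2. Since $u_\sigma=0$ at $\lambda=0$, we have $\Delta_\sigma(0)=1$.

3. Each nonzero $g^{ss}_{\alpha\alpha'}$ is $s+\lambda$ times a product of numbers $\xi_j$, divided by one such number. All indices involved satisfy $j>-m$. As $\lambda\to-s$ we have $\xi_j\to j$ for these indices, so only $\xi_0$ tends to zero. Division by $\xi_0$ occurs only if $U_{\alpha'}$ carries $v_0$ to a multiple of $v_{-1}$. In that case $U_{\alpha'}$ has already produced a factor $\xi_0$. Hence $g^{ss}_{\alpha\alpha'}\to0$ and $\Delta_s(\lambda)\to1$ as $\lambda\to-s$.

We conclude that $P(1,\lambda)=P_s(\lambda)P_\sigma(\lambda)$, where $P_i=q^\chi\Delta_i$ are polynomials of degree at most $J_0$. Here $P_\sigma(0)=q(0)^\chi\ne0$, and the Taylor coefficient of order $\chi$ of $P_s$ at $-s$ is $q'(-s)^\chi\ne0$. So $\|P_s\|$ and $\|P_\sigma\|$ are bounded below independently of $t$ and $h$.

By compactness of the unit spheres, $\|P_sP_\sigma\|\ge c'\|P_s\|\|P_\sigma\|$ for polynomials of bounded degree. Since $\|P(1,\cdot)\|\le(J_0+1)\|P\|$, the lemma follows. ∎

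**Theorem 4.4.** *Let Assumption 2.3 hold.*

i) *For every step of sufficiently small length $h$, the set of parameters that are not admissible has measure at most $Ch^3$.*

ii) *Fix any $J+1$ distinct numbers in $[0,\theta_0]$. For every step of sufficiently small length, at least one of them is admissible.*

*Proof.* The substitution $\lambda=\theta^{J_0+1}$ sends distinct monomials of $P$ to distinct powers of $\theta$. It gives a polynomial $\hat P(\theta)$ of degree at most $J$ with $\|\hat P\|\ge c$. On $[0,\theta_0]$, the function $q$ lies between two positive constants.

i) Let $r=\rho+3J$ and $f=q^{2\chi}\det X_r$. Applying (4.2) with both $r$ and $\rho$ shows that $f-\hat P=O(h)$ uniformly on $[0,\theta_0]$. By (4.1), this difference belongs to a fixed finite-dimensional space of rational functions of $\theta$ without poles in $[0,\theta_0]$. It is therefore also $O(h)$ in $C^J[0,\theta_0]$.

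By Lemma 2.6, $|f|>h^{3J}$ outside a set of measure $O(h^3)$. Outside this set, $|\det X|\ge c'h^{3J}$, because $\det X-\det X_r=O(h^{3J+1})$. Now (4.3) gives

$$\|\mathcal M^{-1}\|\le Ch^{-\nu-\rho-3J}\le h^{-K}.$$

ii) By Lagrange interpolation, $|\hat P|\ge c'$ at one of the given numbers. There (4.2) gives $|\det X|\ge c''>0$, and (4.3) applies. ∎

## 5. Convergence of the discretized system

Admissibility allows the stage equations to amplify an error by $h^{-K}$. We now show that the weights remove the amplified part. Write $e_n=x_n-x_*(t_n)$ and $t_{n,i}=t_n+c_ih$.

**Lemma 5.1.** *Let $\theta$ be admissible for $[t_n,t_{n+1}]$, and let $|e_n|\le h^{p-1}$. Then the stage equations of $\mathrm{RK}(\theta)$ have exactly one solution for which the vector $\delta=(k_i-x_*'(t_{n,i}))_i$ satisfies $|\delta|\le h^{K+1}$. For this solution,*

$$e_{n+1}=S(t_{n+1},t_n)e_n+O(h|e_n|+h^{p+1}).\tag{5.1}$$

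*For the linear homogeneous equation $Lx=0$, and for arbitrary $x_n$,*

$$x_{n+1}=S(t_{n+1},t_n)x_n+O(h^{p+1}|x_n|).\tag{5.2}$$

*Proof.* **The stage equations.** Put $\varepsilon=|e_n|+h^{\ell+1}\le2h^{p-1}$. By (3.7), the stage equations read $\mathcal F(\delta)=0$ with

$$\mathcal F_i(\delta)=F\Big(t_{n,i},\ x_*(t_{n,i})+e_n+h\sum_ja_{ij}\delta_j+O(h^{\ell+1}),\ x_*'(t_{n,i})+\delta_i\Big),$$

where the $O$-term does not depend on $\delta$. We have $\mathcal F(0)=O(\varepsilon)$ and $\mathcal F'(\delta)=\mathcal M+O(|\delta|+\varepsilon)$.

On the ball $|\delta|\le h^{K+1}$, the map $\delta\mapsto\delta-\mathcal M^{-1}\mathcal F(\delta)$ has Lipschitz constant $O(h)$. It moves the origin by $O(h^{-K}\varepsilon)=O(h^{K+2})$. So it has a unique fixed point in the ball, and

$$|\delta|\le Ch^{-K}\varepsilon.\tag{5.3}$$

**The error as an average.** Let $y\in\mathcal V^d$ take the values $y(c_i)=h\sum_ja_{ij}\delta_j$. With $t=t_n+h\tau$, put

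$$z(t)=e_n+y(\tau),\qquad \zeta(t)=h^{-1}\lambda(Qy)(\tau),\qquad \phi(t)=-h^{-1}\kappa'(\tau).$$

Since $D=\mathcal A^{-1}$, we have $\delta_i=z'(t_{n,i})+\zeta(t_{n,i})$. Taylor expansion of $\mathcal F$ and (5.3) give

$$(Lz+E\zeta)(t_{n,i})=O(h^{\ell+1}+h^{-2K}\varepsilon^2).\tag{5.4}$$

Exactness of the quadrature rule, (3.4) and (3.5) give

$$h\sum_ib_i\delta_i=\int_0^1\kappa\,(y'+\lambda Qy)\,d\tau=-\int_0^1\kappa'y\,d\tau.$$

By (3.7), $x_*(t_n)+h\sum_ib_ix_*'(t_{n,i})=x_*(t_{n+1})+O(h^{p+1})$. Since $\phi$ has integral one over the step,

$$e_{n+1}=\int_{t_n}^{t_{n+1}}\phi z\,dt+O(h^{p+1}).$$

Insert (2.6) with $t'=t_n$. The first term is handled by (3.6). In the second we integrate by parts, and all boundary terms vanish by (3.5). In the third we exchange the order of integration. This yields

$$e_{n+1}=\big(S(t_{n+1},t_n)+O(h^{p+1})\big)e_n+\int_{t_n}^{t_{n+1}}\Gamma\,Lz\,dt+O(h^{p+1}),\tag{5.5}$$

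where

$$\Gamma(t)=\sum_{j<\nu}(-1)^j(\phi\,\Phi G_j)^{(j)}(t)+\Big(\int_t^{t_{n+1}}\phi\,\Phi\Big)W(t).$$

**The integral in (5.5).** Say that a function of $\tau\in[0,1]$ has *type* $a$ if, for every $r$, it can be written as $\sum_{i\le r}h^if_i+O(h^{r+1})$ with polynomials $f_i$ of degree at most $a+i$ and with bounded coefficients. Types add under multiplication, and a smooth function of $t_n+h\tau$ has type $0$.

Thus $h^\nu\Gamma$ and $h^\nu\Gamma E$ have type $\bar p$. The polynomials $z$, $z'$ and $\zeta$ have degree at most $s$ in $\tau$, with coefficients $O(|e_n|+|\delta|)$. So $Lz+E\zeta$ is $|e_n|+|\delta|$ times a function of type $s$.

Write

$$\Gamma Lz=\Gamma(Lz+E\zeta)-\Gamma E\zeta,$$

multiply by $h^\nu$, and expand up to $r=\ell-\bar p$. In the first product, all retained terms have degree at most $s+\ell$, so the quadrature rule integrates them exactly. In the second, the retained terms of $h^\nu\Gamma E$ have degree at most $\ell$ and are orthogonal to $\zeta$ by (3.4). Hence

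$$\int_{t_n}^{t_{n+1}}\Gamma Lz\,dt=h\sum_i\beta_i\big(\Gamma(Lz+E\zeta)\big)(t_{n,i})+O\big(h^{2-\nu+\ell-\bar p}(|e_n|+|\delta|)\big).\tag{5.6}$$

By (3.2) and (5.3), the last term is $O(h^{p+2}\varepsilon)$. By (5.4), the sum is

$$O(h^{\ell+2-\nu}+h^{1-\nu-2K}\varepsilon^2)=O(h^{p+1}+h\varepsilon).$$

Together with (5.5), this proves (5.1).

For $Lx=0$, take $x_*=0$. The stage equations are linear, and (5.3) holds for every $x_n$ with $\varepsilon=|x_n|$. The right side of (5.4) and the last term of (5.5) vanish. Then (5.5) and (5.6) give (5.2). ∎

We can now prove the main result.

**Theorem 5.2.** *Given $d,\nu,p\ge1$, let $\mathrm{RK}(\theta)$, $0\le\theta\le\theta_0$, be the family of Definition 3.2. Let the DAE (1.1) in $\mathbb R^d$ and its solution $x_*$ satisfy Assumption 2.3. Take $h=(t_f-t_0)/N$ and $x_0=x_*(t_0)$.*

i) *For almost every $\theta$ there is $N_0$ such that the following holds for all $N\ge N_0$. At every step, the stage equations (1.2) of the fixed method $\mathrm{RK}(\theta)$ have a locally unique solution near $(x_*'(t_{n,i}))_i$, and the resulting approximations satisfy*

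$$\max_{0\le n\le N}|x_n-x_*(t_n)|\le Ch^p.$$

*The exceptional null set depends only on the linearization $L$ and the interval.*

ii) *Fix any $J+1$ distinct parameters, independently of the DAE. For all sufficiently large $N$, each step has an admissible parameter among them. The conclusion of i) holds whenever an admissible one is used at each step.*

*Proof.* By Theorem 4.4 i), the set of $\theta$ that fail to be admissible for some step of the $N$-th grid has measure $O(Nh^3)=O(N^{-2})$. These measures are summable. By the Borel–Cantelli lemma, almost every $\theta$ is admissible for all steps of all sufficiently fine grids. Admissibility involves the DAE only through $L$. In case ii), Theorem 4.4 ii) supplies admissible parameters.

It remains to prove the estimate when every step is admissible. Suppose that $|e_j|\le h^{p-1}$ for $j<n$. By Lemma 2.5,

$$S(t_n,t_{n-1})\cdots S(t_{j+1},t_j)=S(t_n,t_j),$$

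and these matrices are uniformly bounded. Summing (5.1) gives

$$|e_n|\le C\sum_{j<n}\big(h|e_j|+h^{p+1}\big).$$

The discrete Gronwall inequality yields $|e_n|\le C'h^p$, with $C'$ independent of $n$. For small $h$ this is at most $h^{p-1}$, which completes the induction. ∎

In particular, for any countable collection of problems with the given $d$ and $\nu$, almost every member of the family converges on all of them. By Proposition 2.2, "almost every" cannot be replaced by "every" when $d\ge4$ and $\nu\ge2$, for this or any other family of Runge–Kutta methods.

For a linear DAE $Ex'+Ax=f$, the selection in part ii) requires only the stage matrices.

**Algorithm 1.** Direct integration of a linear DAE.

*Input:* $E$, $A$, $f$, $x_0$, $N$, an index bound $\nu$ and an order $p$. *Output:* $x_1,\dots,x_N$.

1. Construct $\mathrm{RK}(\theta)$ for $J+1$ fixed distinct parameters, and set $n=0$.
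2. Form their stage matrices on $[t_n,t_{n+1}]$, and select one whose smallest singular value is largest.
3. Compute $x_{n+1}$ from (1.2) with the selected method.
4. Increase $n$ by one. If $n<N$, return to Step 2.

**Corollary 5.3.** *Let a linear DAE and its solution $x_*$ satisfy Assumption 2.3. Apply either Algorithm 1, or a fixed method $\mathrm{RK}(\theta)$ with $\theta$ outside the null set of Theorem 5.2. For all sufficiently large $N$, the SiDE (1.2) is strangeness-free in the sense of [12]. For every fixed $x_0\in\mathbb R^d$, consistent or not,*

$$x_n=x_*(t_n)+S(t_n,t_0)\big(x_0-x_*(t_0)\big)+O(h^p)\qquad(1\le n\le N).$$

*The limit is a solution of the DAE.*

*Proof.* The unknowns at time $n$ are $x_n$ and the stage derivatives. Stack the leading coefficient of the update formula on top of the coefficient of the stage equations at time $n+1$. The result is block triangular with diagonal blocks $I$ and $\mathcal M$. It is nonsingular, which is the strangeness-free condition.

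By linearity, $x_n$ is the sum of the approximation started at $x_*(t_0)$ and the homogeneous approximation started at $x_0-x_*(t_0)$. Theorem 5.2 applies to the first. For the second, (5.2) and the same Gronwall argument show that the product of the first $n\ge1$ step matrices is $S(t_n,t_0)+O(h^p)$. The last claim follows from Lemma 2.5. ∎

Thus the scheme enforces all hidden constraints of a linear DAE, up to $O(h^p)$, from the first step on, although it never computes them.

**Remark 5.4.** Theorem 5.2 covers second order equations $F(t,x,x',x'')=0$ whose first order form satisfies Assumption 2.3, and likewise equations of higher order. An increase of the index under this reformulation, one of the concerns in [12], only changes the value of $\nu$ to be used. The auxiliary stage variables can be eliminated, which leaves a Runge–Kutta–Nyström scheme.

The effect of the weights can be seen with few stages.

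**Example 5.5.** Apply a collocation method with nonzero nodes and monic node polynomial $w$ to (2.3) with $f=0$. Let the starting value at time $t$ be $(\bar x_1,\bar x_2)$, and let $\mathbf 1=(1,\dots,1)^T$. The stage equations are $Y_1=-\eta(tI+hT)Y_2$ and

$$(I+\eta\Omega)Y_2=h^{-1}(\bar x_1+\eta t\bar x_2)D\mathbf 1+\eta\bar x_2\,TD\mathbf 1.$$

At the nodes, $D\mathbf 1=-w'/w(0)$. As in Lemma 3.1, $\Omega$ has rank one, its range is spanned by $\tau w'$, and its nonzero eigenvalue is $s$. So for $\eta\ne-1/s$, both $Y_1$ and $Y_2$ are nodal values of combinations of $w'$, $\tau w'$ and $\tau^2w'$.

For Radau IIA, the new value is the last stage and $w'(1)/w(0)=(-1)^ss$. After the first step, the amplification factor is $(-1)^{s+1}\eta s/(1+\eta s)$. For $\eta=-1$, every Radau IIA method is therefore undefined or exponentially unstable.

Now take five Gauss nodes and the weights $b_i=\beta_i\kappa(c_i)$ with

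$$\kappa=(1-\tau)^2(1+2\tau+15\tau^2).$$

This polynomial satisfies (3.5) for $\nu=2$ and $p=1$. The components of the new value are $-\sum_i\beta_i\kappa'(c_i)(Y_k)_i$ for $k=1,2$. For $j\le2$,

$$\sum_i\beta_i\kappa'(c_i)c_i^jw'(c_i)=\int_0^1\kappa'\tau^jw'\,d\tau=-\int_0^1(\kappa'\tau^j)'w\,d\tau=0.$$

The step matrix is thus exactly zero for every $\eta\ne-1/5$, as it is for the DAE itself.

## 6. Conclusion

We have shown that Runge–Kutta methods can integrate smooth, fully implicit DAEs of any prescribed dimension and index directly, where the index is that of the linearization along the solution. Every method has singular stage equations for some equation of index two. In the other direction, each equation within the prescribed bounds is integrated to the prescribed order by almost every member of one fixed family.

The result establishes existence and does not provide an efficient solver. The stage numbers in (3.1) and (3.2) are very large, the admissible stepsizes may be very small, and rounding errors have not been analyzed. Example 5.5 suggests that much smaller methods may suffice at low index. We do not know the minimal number of stages, or whether the family in Theorem 5.2 i) can be chosen independently of $d$.

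## Appendix A. Proof of Lemma 2.5

We use the following observation twice. If $B$ is a differential operator and $\partial B$ is multiplication by a matrix function, then $B=0$. Indeed, otherwise $\partial B$ would have positive order.

Write $\tilde L=L\Phi=\tilde E\partial+\tilde A$. Moving derivatives to the left, write $R=\partial G+W$, where $G$ has order less than $\nu$ and $W$ is a matrix function. Put $\Pi=W\tilde E$. Then (2.5) becomes

$$\partial=\partial(G\tilde L+\Pi)+(W\tilde A-\Pi').$$

The observation gives

$$G\tilde L+\Pi=I,\qquad \Pi'=W\tilde A,\qquad\text{and hence}\qquad W\tilde L=\partial\Pi.\tag{A.1}$$

For $\tilde z=\Phi^{-1}z$ this says $\tilde z=GLz+\Pi\tilde z$ and $(\Pi\tilde z)'=WLz$. Integration gives (2.6) with

$$S(t,t')=\Phi(t)\Pi(t')\Phi(t')^{-1}.$$

For the remaining claims, fix a point of $[t_0,t_f]$ and replace all coefficients by their formal Taylor series at that point, in a variable $u$. We work in the classical ring $\mathbb R((u))((\partial^{-1}))$ of formal pseudodifferential operators. This is a division ring, since a nonzero element can be inverted by factoring out its leading term and summing a geometric series.

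By (2.5), $(G+\partial^{-1}W)\tilde L=I$. A left inverse of a square matrix over a division ring is also a right inverse, so

$$\tilde LG+\tilde EW+\tilde A\partial^{-1}W=I.$$

Comparing the parts of nonnegative order, and then the coefficients of $\partial^{-1}$, gives

$$\tilde LG+\tilde EW=I,\qquad \tilde AW=0.\tag{A.2}$$

The point was arbitrary, so (A.2) holds on the whole interval.

Multiply the first identity in (A.2) by $W$ from the left and use (A.1). This gives $\partial\Pi G=W-\Pi W$, so $\Pi W=W$ by the observation. Consequently

$$\Pi^2=\Pi,\qquad \tilde A\Pi=0,\qquad \Pi'\Pi=W\tilde A\Pi=0.$$

For fixed $t'$, the matrix $Y(t)=(I-\Pi(t))\Pi(t')$ therefore solves $Y'=-\Pi'Y$ with $Y(t')=0$. Hence $\Pi(t)\Pi(t')=\Pi(t')$ for all $t$ and $t'$, which gives the composition law for $S$. Finally,

$$\big(LS(\cdot,t')\big)(t)=\tilde A(t)\Pi(t')\Phi(t')^{-1}=\tilde A(t)\Pi(t)\Pi(t')\Phi(t')^{-1}=0.\qquad∎$$
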